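# Workflow resiliency without foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workflow is $t$-resilient if it can be completed within its security policy although up to $t$ users are absent. Wang and Li defined dynamic and decremental resiliency by games in which absences are revealed during execution. The fixed-parameter analysis of Crampton, Gutin, Karapetyan and Watrigant works instead with a schedule of absences known from the outset. The two models are not equivalent. We ask what the lack of foresight costs in running time, for workflows with $k$ steps and user-independent constraints.

With foresight and fixed $t$, resiliency can be decided in time $O^*(2^{O(k\log k)})$. Without foresight, we decide it in time $O^*(2^{k^2/4+O(k\log k)})$, for every $t$ in the dynamic game and for fixed $t$ in the decremental game. Under the Satisfiability Hypothesis (SH) of Stearns and Hunt, neither game can be solved in time $O^*(2^{k^{2-\varepsilon}})$, even for $t=1$. For the dynamic game, any improvement of the constant $1/4$ would give an exponential improvement on exhaustive search for the satisfiability of $N$-variable Boolean formulas of size $2^{o(\sqrt N)}$. Unconditionally, a winning adversary may need $(1/4-o(1))k^2$ bits of memory.

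When $t$ is unbounded, the comparison is reversed for decremental resiliency. The game can be solved in time $O^*(2^{O(k^2)})$, whereas under SH the version with foresight needs time doubly exponential in $k$.

## 1 Introduction

A workflow divides a business process into steps, each of which is carried out by a user. A security policy says who is authorized for each step and constrains the combinations of users that may appear. The workflow satisfiability problem (WSP) asks whether all the steps can be assigned in accordance with the policy. The number $k$ of steps is usually much smaller than the number $n$ of users, and most constraints are *user-independent* (UI): they depend only on which steps share a user. For such constraints, WSP can be solved by examining the $2^{O(k\log k)}$ partitions of the steps, called *patterns*, instead of the $n^k$ assignments [4, 5].

Users are sometimes absent. Wang and Li [16] modeled this by games in which an adversary withdraws up to $t$ users while the workflow is running. Crampton, Gutin, Karapetyan and Watrigant [5] studied these games with parameter $k+t$. Their analysis replaces each game by the condition that every schedule of absences admits a valid plan.

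That condition gives the planner *foresight*. Suppose that three clerks may open and close a case, that whoever opens it must close it, and that one clerk may be away at each of the two steps. A planner who knows the absences picks a clerk who is present both times. A planner who does not is defeated when the clerk who opened the case falls ill.

It is therefore natural to ask whether foresight also affects the cost of *checking* resiliency, and whether patterns remain sufficient without it. Our answer rests on the following observation. When a planner without foresight assigns a step, she does not know which later steps the same user may have to cover. After $i$ steps, she must keep track of which of up to $i$ users are authorized for which of the $k-i$ remaining steps. This is a table of up to $i(k-i)\le k^2/4$ bits. We show that this table and the pattern are enough to solve the dynamic game, and that a single absent user can make almost the whole table matter.

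Our contributions, all for UI constraints, are:

- to decide resiliency with foresight in time $O^*(2^{(t+2)k\log k})$ (Theorem 1);
- to solve the dynamic game for all $t$, and the decremental game for fixed $t$, in time $O^*(2^{k^2/4+O(k\log k)})$ (Theorem 3);
- to rule out time $O^*(2^{k^{2-\varepsilon}})$ for both games and every fixed $t\ge1$, assuming SH (Theorem 4);
- to show that improving the constant $1/4$, in the dynamic game for any fixed $t\ge1$ or in the decremental game for all fixed $t$, would beat exhaustive search for satisfiability with polynomially many clauses of unrestricted width (Theorem 5);
- to prove unconditionally that the adversary may need $(1/4-o(1))k^2$ bits of memory (Theorem 6);
- to show that, for unbounded $t$ and assuming SH, foresight makes decremental resiliency much harder to check (Theorems 2 and 3).

The lower bounds need only linearly ordered steps, separation-of-duty constraints and at-most counting constraints.

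Section 2 gives definitions and discusses earlier work. Section 3 treats resiliency with foresight. Sections 4 and 5 contain the upper and lower bounds for the games, and Section 6 lists what remains open.

## 2 Definitions and related work

We write $[a]=\{1,\dots,a\}$. Logarithms have base 2, and $O^*$ hides factors polynomial in the input size.

### 2.1 Workflows and user-independent constraints

A *schema* $W=((S,<),U,A,C)$ consists of a partially ordered set of $k$ steps, a set of $n$ users, an authorization relation $A\subseteq S\times U$ and a set of constraints. A *constraint* is a pair $(T,\Theta)$, where $T\subseteq S$ and $\Theta$ is a set of functions $T\to U$. We assume that membership in $\Theta$ can be tested in polynomial time.

A *plan* is a function $\pi:S'\to U$ with $S'\subseteq S$, and it is *complete* if $S'=S$. It is *authorized* if $(s,\pi(s))\in A$ for all $s\in S'$. It is *valid* if, in addition, $\pi|_T\in\Theta$ for every $(T,\Theta)\in C$ with $T\subseteq S'$. Restrictions of valid plans are valid.

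A constraint is UI if $\phi\circ\theta\in\Theta$ for every $\theta\in\Theta$ and every permutation $\phi$ of $U$. We use two examples. A *separation-of-duty* constraint requires two steps to have different users. The counting constraint $\mathsf{atmost}(T,r)$ requires $|\pi(T)|\le r$. We call a schema *plain* if its order is linear and all its constraints are of these two kinds.

### 2.2 The resiliency games

Let $0\le t\le n$. An unassigned step is *ready* if all its predecessors have been assigned.

**Definition 1** ([16]). The *dynamic game* has $k$ rounds. In round $i$, Player 2 declares a set $X_i$ of at most $t$ users absent, and Player 1 then assigns a ready step to a user outside $X_i$. Player 1 wins if she builds a valid complete plan. In the *decremental game*, Player 2 must also ensure that $X_1\subseteq\dots\subseteq X_k$. The schema is *dynamically* or *decrementally $t$-resilient* if Player 1 has a winning strategy in the respective game. It is *statically $t$-resilient* if every set of at most $t$ users is avoided by some valid complete plan.

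Dynamic resiliency implies decremental resiliency, which implies static resiliency.

### 2.3 Related work

#### 2.3.1 Satisfiability and resiliency

WSP with UI constraints can be solved in time $O^*(2^{k\log k})$ [4, 5]. Gutin and Wahlström [10] showed that a smaller constant in the exponent would contradict the Strong Exponential Time Hypothesis (SETH). As in [4, 10], we use auxiliary steps to let UI constraints refer to particular users.

Wang and Li [16] proved that both games are PSPACE-complete in their model. Fong [7] proved that static resiliency is $\Pi_2^p$-complete, introduced a *one-shot* game in which users are removed only once, and argued that $t$ should not be assumed small. Zavatteri and Viganò [17] solve the games by controller synthesis, and Mace et al. [11] study random absences. The running times in [5] have the form $O^*(f(k,t))$ with $f$ unspecified. We know of no published lower bound that separates the dependence on $k$ of the games from that of WSP.

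#### 2.3.2 Hardness assumptions

A refutation of the Exponential Time Hypothesis, and hence of SETH for clauses of bounded width, was announced in October 2026 [12]. We use neither hypothesis. Our conditional results are explicit reductions, which we interpret through the following statements.

- **SH** [14, 3]. For no $\varepsilon>0$ can the satisfiability of CNF formulas of length $L$ be decided in time $O(2^{L^{1-\varepsilon}})$.
- **Polynomial-size CNF hypothesis (PCH).** For every $\varepsilon>0$ there is an integer $c$ such that the satisfiability of CNF formulas with $N$ variables and at most $N^c$ clauses, of unrestricted width, cannot be decided in time $O(2^{(1-\varepsilon)N})$.

PCH strengthens the unbounded-width hypothesis discussed in [6, 3] by limiting the number of clauses. The announced algorithms take time $2^{O(L/\sqrt{\log L})}$ on general CNF formulas (see [3]), which contradicts neither statement. For the dynamic game we need less than PCH, because our reduction handles arbitrary Boolean formulas. The use of such weaker assumptions was advocated by Abboud et al. [1].

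## 3 Resiliency with foresight

**Definition 2.** A schema is *dynamically $t$-resilient with foresight* if, for all sets $X_1,\dots,X_k$ of at most $t$ users each, there are a linear extension $[s_1,\dots,s_k]$ of $(S,<)$ and a valid complete plan $\pi$ with $\pi(s_i)\notin X_i$ for all $i$. It is *decrementally $t$-resilient with foresight* if this holds whenever $X_1\subseteq\dots\subseteq X_k$.

The sets $U\setminus X_i$ form a *$t$-close userset family* in the terminology of [5]. Theorems 3 and 5 of the arXiv version of [5] assert that these two conditions characterize the games. The conditions are necessary but not sufficient, since the plan may depend on moves that Player 2 has not yet made.

**Proposition 1.** *Decremental $t$-resiliency with foresight is equivalent to static $t$-resiliency. Moreover, some plain schema is dynamically $1$-resilient with foresight but not decrementally $1$-resilient.*

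*Proof.* A constant sequence of sets is nested, and a plan avoiding $X_k$ avoids every member of a nested sequence. This proves the first statement.

For the second, take steps $s_1<s_2$, three users authorized for both, and the constraint $\mathsf{atmost}(\{s_1,s_2\},1)$. Some user lies outside $X_1\cup X_2$, so the schema is resilient with foresight. In the game, Player 2 waits for one round and then removes $\pi(s_1)$. ∎

For fixed $t$, a standard bounded search tree shows that resiliency with foresight has the same type of running time as WSP.

**Theorem 1.** *For UI constraints, both kinds of $t$-resiliency with foresight can be decided in time $O^*(2^{(t+2)k\log k})$.*

*Proof.* Consider the dynamic case. Each node of the search tree holds sets $X_1,\dots,X_k$, which are empty at the root. At a node we look for a linear extension and a plan as in Definition 2, by solving at most $k!$ instances of WSP. If there are none, we report that the schema is not resilient. Otherwise, for each $i$ with $|X_i|<t$, we create a child by adding $\pi(s_i)$ to $X_i$.

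Suppose that $Y_1,\dots,Y_k$ witness non-resiliency and that $X_i\subseteq Y_i$ for all $i$. Any plan found at this node has $\pi(s_i)\in Y_i\setminus X_i$ for some $i$, so the inclusions persist in some child. As the depth is at most $tk$, some node reports non-resiliency. The tree has at most $(tk+1)k^{tk}$ nodes, each taking time $O^*(k^{2k})$.

In the decremental case, Proposition 1 lets us run the same search with a single set. ∎

The dependence on $t$ cannot be removed cheaply. The following result is proved in Appendix A.

**Theorem 2.** *Assume SH. There is $c>0$ such that static $t$-resiliency (equivalently, decremental $t$-resiliency with foresight), with $t$ part of the input, cannot be decided in time $O^*(2^{2^{ck}})$. This holds even for plain schemas whose only constraint is $\mathsf{atmost}(S,2)$.*

## 4 Algorithms for the games

**Theorem 3.** *Let all constraints be UI and let $t$ be part of the input.*

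1. *Dynamic $t$-resiliency can be decided in time $O^*(2^{k^2/4+O(k\log k)})$.*
2. *Decremental $t$-resiliency can be decided in time $O^*(2^{\min\{(k+t)^2/4,\;k^2\}+O(k\log k)})$.*

A *position* $(\pi,R)$ describes a game just before a move of Player 2. Here $\pi:T\to U$ is the valid plan built so far, and $R$ is the set of permanently removed users. In the dynamic game $R=\emptyset$. A position is *winning* if Player 1 can force a win from it; in particular, it is winning when $T=S$.

The *residual type* of a user $u$ is the set of steps in $S\setminus T$ for which $u$ is authorized. The *profile* of $u$ consists of $\pi^{-1}(u)$, the residual type of $u$, and a bit saying whether $u\in R$. The *signature* of the position consists of $T$ and the multiset of profiles of the users in $\pi(T)\cup R$.

**Lemma 1.** *In either game, two positions with the same signature have the same winner.*

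*Proof.* Let the positions be $(\pi,R)$ and $(\pi',R')$. There is a bijection from $\pi(T)\cup R$ to $\pi'(T)\cup R'$ that preserves profiles. Equally many users of each residual type lie outside these two sets. The bijection therefore extends to a permutation $\phi$ of $U$ that preserves residual types, with $\phi\circ\pi=\pi'$ and $\phi(R)=R'$.

An extension $\rho$ of $\pi$ is authorized if and only if the extension $\phi\circ\rho$ of $\pi'$ is. The two extensions satisfy the same constraints, because the constraints are UI. Hence $\phi$ is an isomorphism between the remaining games. ∎

For $T\ne S$, call a user $u\notin R$ *good* if assigning some ready step to $u$ gives a valid plan $\pi^+$ such that $(\pi^+,R)$ is winning. Let $G$ be the set of good users.

**Lemma 2.** *Let $T\neq S$. In the dynamic game, $(\pi,\emptyset)$ is winning if and only if $|G|>t$. In the decremental game, $(\pi,R)$ is winning if and only if $G\ne\emptyset$ and either $|R\cup G|>t$ or $(\pi,R\cup G)$ is winning.*

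*Proof.* In the dynamic game, Player 2 wins exactly when he can make all the good users absent.

In the decremental game, a winning position remains winning when $R$ is enlarged to a set of at most $t$ users, since this only restricts Player 2's next move. Suppose that $(\pi,R)$ is winning. Then $G\neq\emptyset$, because Player 2 may remove nobody new. The rest of the condition follows from the observation about enlarging $R$.

Conversely, suppose that the condition holds and that Player 2 chooses $R'\supseteq R$. If some good user lies outside $R'$, Player 1 makes the corresponding move and wins, by the same observation. Otherwise $R\cup G\subseteq R'$. Then $|R\cup G|\le t$, so $(\pi,R\cup G)$ is winning. As $R'$ is a legal move from that position, Player 1 has a winning reply. ∎

*Proof of Theorem 3.* Evaluate positions recursively by Lemma 2, storing each answer under its signature. The recursion terminates because $|T|+|R|$ increases. By Lemma 1, each signature needs to be evaluated only once, and an evaluation makes at most $kn+1$ calls.

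Consider signatures with $|T|=i$. There are $2^{O(k\log k)}$ choices for $T$, its partition among users, and the removal bits of those users. There are at most $2^{i(k-i)}\le2^{k^2/4}$ choices for their residual types. This proves part 1.

In the decremental game, the users in $R\setminus\pi(T)$ contribute a further factor of at most $(t+1)2^{t(k-i)}$. Since $(i+t)(k-i)\le(k+t)^2/4$, we obtain the first bound of part 2.

For the second bound, consider a position with $q$ unassigned steps. Divide $U\setminus R$ into classes: each user in $\pi(T)$ forms a class, and the others are grouped by residual type. There are at most $k+2^q$ classes. Exchanging two users of one class preserves the remaining game, so $G$ is a union of classes. It can thus be found by at most $k(k+2^q)$ calls on positions with $q-1$ unassigned steps.

Replacing $R$ by $R\cup G$ eliminates a class, so we compute $G$ at most $k+2^q+1$ times before Lemma 2 gives the answer. The position therefore generates at most $k(k+2)^2 4^q$ calls at the next level. The product of these numbers over $q\in[k]$ is $2^{k^2+O(k\log k)}$. ∎

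## 5 Lower bounds for the games

Throughout this section, $t\ge1$ is fixed. Let $\mathcal F_t$ be the class of plain schemas that are dynamically $t$-resilient with foresight. All our hard instances belong to $\mathcal F_t$, so their difficulty comes entirely from the lack of foresight.

**Theorem 4.** *Assume SH. For every fixed $t\ge1$ and $\varepsilon>0$, neither dynamic nor decremental $t$-resiliency can be decided on $\mathcal F_t$ in time $O^*(2^{k^{2-\varepsilon}})$.*

**Theorem 5.** *Fix $t\ge1$ and $0<\varepsilon<1/4$, and let $N$ denote the number of variables of a formula.*

1. *If dynamic $t$-resiliency can be decided on $\mathcal F_t$ in time $O^*(2^{(1/4-\varepsilon)k^2})$, then the satisfiability of formulas over $\{\wedge,\vee,\neg\}$ of size $2^{o(\sqrt N)}$ can be decided in time $2^{(1-4\varepsilon+o(1))N}$.*
2. *If dynamic $t$-resiliency can be decided on $\mathcal F_t$ in time $O^*(k^{O(k)}n^{(1-\varepsilon)k})$, then the satisfiability of such formulas can be decided in time $2^{(1-\varepsilon+o(1))N}$.*
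3. *If decremental $t$-resiliency can be decided on $\mathcal F_t$ in time $O^*(2^{(1/4-\varepsilon)k^2})$, then the satisfiability of CNF formulas with $o(N^{t/2})$ clauses of any width can be decided in time $2^{(1-4\varepsilon+o(1))N}$.*

Part 2 should be compared with the algorithm that applies Lemma 2 to each of the at most $(n+1)^k$ plans. Applying PCH with $2\varepsilon$, and taking $t>2c$ in part 3, gives the following.

**Corollary 1.** *Assume PCH and let $\varepsilon>0$. Time $O^*(2^{(1/4-\varepsilon)k^2})$ is impossible for dynamic $t$-resiliency for every fixed $t\ge1$, and for decremental $t$-resiliency for every sufficiently large fixed $t$.*

The last result needs no hypothesis. A *finite-state strategy* for Player 2 is a deterministic automaton that reads Player 1's moves and whose current state determines the set of absent users. A fixed schedule of absences needs only $k$ states.

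**Theorem 6.** *For every fixed $t\ge1$ there are schemas in $\mathcal F_t$, with $k\to\infty$, on which Player 2 wins both games but every winning finite-state strategy has at least $2^{(1/4-o(1))k^2}$ states.*

We prove all three theorems through an intermediate game.

### 5.1 Audits

**Definition 3.** An *audit* consists of:

- a finite set $V$ and non-empty families $F_1,\dots,F_a$ of subsets of $V$;
- *moves* $1,\dots,h$, where move $j$ has a finite set $\Omega_j$ of at least two choices and belongs to either Prover or Auditor, and at least one move belongs to Auditor;
- for each *transcript* $\omega\in\Omega_1\times\dots\times\Omega_h$, a partial function $f_\omega$ from $V$ to $[a]$.

Prover first *selects* sets $B_i\in F_i$ for $i\in[a]$. The moves are then made in order, with perfect information, and produce a transcript $\omega$. Prover wins the play if $v\in B_{f_\omega(v)}$ for every $v$ in the domain of $f_\omega$.

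We say that Prover *wins with foresight* if, for every list of Auditor's choices fixed in advance, some selection and some choices of her own win the play.

We now turn an audit $\mathcal A$ into a plain schema $W(\mathcal A)$. Auditor's moves are simulated by a *roll call*, in which Player 1 must call on all but $t$ members of a group of users. She can always do so, but Player 2 can dictate which $t$ members are left out. Let $r$ be Auditor's first move.

**Steps.** In order, the steps are the *selection steps* $x_1,\dots,x_a$, sets $D_1,\dots,D_h$ of *name steps*, sets $K_1,\dots,K_h$ of *call steps*, and the elements of $V$. Each move $j$ has a family of *outcomes* $Z_j\subseteq D_j$, and each outcome represents a choice in $\Omega_j$.

- If $j$ belongs to Prover, $D_j$ is the disjoint union of $|\Omega_j|$ outcomes of size $t+1$, one for each choice, and $|K_j|=1$.
- If $j$ belongs to Auditor, let $\ell_j$ be the least integer with $\binom{\ell_j}{t}\ge|\Omega_j|$. Then $|D_j|=\ell_j$ and $|K_j|=\ell_j-t$. The outcomes are all the subsets of $D_j$ of size $\ell_j-t$, and they are mapped onto $\Omega_j$ arbitrarily.

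**Users.** The users form disjoint *pools*, each of size $t+1$:

- for each $i\in[a]$ and $B\in F_i$, a pool authorized for $\{x_i\}\cup B$;
- for each $j\in[h]$ and $d\in D_j$, a pool authorized for $\{d\}\cup K_j$, and also for $V$ if $j=r$;
- for each $v\in V$, a pool authorized for $v$ alone.

**Constraints.**

- **(C1)** For each $j$, we impose $\mathsf{atmost}(D_j\cup K_j,|D_j|)$, and separation of duty between any two steps of $K_j$.
- **(C2)** We impose separation of duty between each step of $V$ and each step of $K_r$.
- **(C3)** For each tuple of outcomes $(Z_1,\dots,Z_h)$, representing a transcript $\omega$, and each $v$ in the domain of $f_\omega$, we impose $\mathsf{atmost}(T,|T|-1)$, where
$$T=\{v,\;x_{f_\omega(v)}\}\cup\bigcup_{j\in[h]}\bigl(K_j\cup(D_j\setminus Z_j)\bigr).$$

Since $t$ is fixed, $\ell_j=O(|\Omega_j|^{1/t})$. Hence
$$k=a+|V|+O\Bigl(\sum_{j\text{ of Prover}}|\Omega_j|+\sum_{j\text{ of Auditor}}|\Omega_j|^{1/t}\Bigr),\qquad n=O\Bigl(k+\sum_{i}|F_i|\Bigr).\tag{1}$$
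Move $j$ has at most $(t+1)|\Omega_j|$ outcomes, by the minimality of $\ell_j$. Thus $W(\mathcal A)$ can be built in time polynomial in $k$, $\sum_i|F_i|$ and $\prod_j|\Omega_j|$.

In an authorized plan $\pi$, the pool containing $\pi(x_i)$ identifies a set $B_i\in F_i$, and the name steps have distinct users. Therefore (C1) says that the steps of $K_j$ have distinct users, all from $\pi(D_j)$. When (C1) holds, exactly one outcome $Z_j$ satisfies $\pi(K_j)\subseteq\pi(Z_j)$. We call it the outcome of move $j$ in $\pi$.

**Lemma 3.** *Let $\pi$ be an authorized complete plan satisfying (C1) and (C2), with outcomes $Z_1,\dots,Z_h$ representing $\omega$. Then $\pi$ is valid if and only if, for every $v$ in the domain of $f_\omega$,*
$$\pi(v)\in\pi(D_r\setminus Z_r)\cup\{\pi(x_{f_\omega(v)})\}.\tag{2}$$

*Proof.* A constraint in (C3) holds exactly when two steps of its scope $T$ share a user.

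Suppose that the constraint comes from a tuple $(Z'_1,\dots,Z'_h)$ with $Z'_j\neq Z_j$ for some $j$. Then $\pi(K_j)\not\subseteq\pi(Z'_j)$, so a step of $K_j$ shares its user with a step of $D_j\setminus Z'_j$. The constraint therefore holds.

Now suppose that it comes from $(Z_1,\dots,Z_h)$ and $v$. The steps of $T\setminus\{v\}$ then have distinct users, so the constraint holds if and only if $\pi(v)\in\pi(T\setminus\{v\})$. For $j\ne r$, the users in $\pi(D_j\cup K_j)$ are not authorized for $v$. The users in $\pi(K_r)$ are excluded by (C2). The remaining possibilities are those in (2). ∎

**Lemma 4.** *Let $\mathcal A$ be an audit.*

1. *If Prover has a winning strategy, then $W(\mathcal A)$ is dynamically $t$-resilient.*
2. *If Auditor has a winning strategy, then $W(\mathcal A)$ is not dynamically $t$-resilient. If, in addition, Auditor has only one move, then it is not decrementally $t$-resilient.*
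3. *If Prover wins with foresight, then $W(\mathcal A)\in\mathcal F_t$.*

*Proof.* Say that Player 1 plays in an *orderly* way if she always chooses a user as follows.

| Step | Candidates |
|---|---|
| $x_i$ | the pool of the set $B_i\in F_i$ that she wishes to select |
| a name step | the pool of that step |
| the step of $K_j$, for Prover's move $j$ | $\pi(Z_j)$, where $Z_j$ is the outcome she wishes to obtain |
| a step of $K_j$, for Auditor's move $j$ | the users in $\pi(D_j)$ not yet assigned to a step of $K_j$ |
| $v\in V$ outside the domain of $f_\omega$ | the pool of $v$ |
| $v$ in the domain of $f_\omega$ | the set in (2) |

Every row offers at least $t+1$ users. For the fourth row, this is because at most $\ell_j-t-1$ users have been called before. Hence Player 2 cannot prevent orderly play. The resulting plan satisfies (C1), (C2) and (2). If its selection and transcript form a play won by Prover, then all the candidates are authorized, and the plan is valid by Lemma 3.

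For part 1, Player 1 follows Prover's strategy in an orderly way, reading the outcome of each roll call as Auditor's choice.

For part 3, the absences are known in advance. Player 1 first fixes orderly assignments of $D_j\cup K_j$ for all of Auditor's moves $j$. These do not depend on any other step, and they determine Auditor's choices. She then takes a selection and choices that win against this list, and completes the plan in an orderly way.

For part 2, we may assume that Player 1 keeps her plan valid. When the call steps of Auditor's move $j$ are reached, the selection and all earlier outcomes are determined. Player 2 picks an outcome $Z_j$ representing the choice prescribed by Auditor's strategy. He keeps the $t$ users in $\pi(D_j\setminus Z_j)$ absent throughout $K_j$, which forces that outcome. Throughout $V$, he keeps the users in $\pi(D_r\setminus Z_r)$ absent.

If Player 1 completed a valid plan, (2) would give $\pi(v)=\pi(x_{f_\omega(v)})$ for every $v$ in the domain of $f_\omega$. Authorization would then give $v\in B_{f_\omega(v)}$, contradicting the fact that Auditor wins. If $r$ is Auditor's only move, Player 2 achieves the same by removing $\pi(D_r\setminus Z_r)$ permanently just before $K_r$. ∎

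In the last case Player 2 removes users only once. Our lower bounds for the decremental game therefore also hold for the one-shot game of [7].

### 5.2 Storing an assignment in the selection

Let $\beta$ and $m$ be positive integers, and put $a=\lceil N/(m\beta)\rceil$. Arrange $N$ Boolean variables, padded with dummy variables, in an $a\times m$ array of *cells*, each containing $\beta$ variables.

We encode the values of a cell by an antichain, a familiar device in lower bounds (see, for example, [8]). Let $b$ be the least even integer with $\binom b{b/2}\ge2^\beta$. Then $b=2$ for $\beta=1$, and $b=(1+o(1))\beta$ as $\beta\to\infty$. Let $V$ be the disjoint union of sets $V_1,\dots,V_m$ of size $b$. For each column $p$, fix an injection $e_p$ from $\{0,1\}^\beta$ to the subsets of $V_p$ of size $b/2$. For each row $i$, put
$$F_i=\{e_1(\tau_1)\cup\dots\cup e_m(\tau_m):\ \tau_1,\dots,\tau_m\in\{0,1\}^\beta\}.$$
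Thus $|V|=mb$ and $|F_i|=2^{m\beta}$, and selections correspond bijectively to assignments of the array.

The *claim* that cell $(i,p)$ has value $\tau$ is the partial function sending every element of $e_p(\tau)$ to $i$. Prover meets the winning condition for this function exactly when $e_p(\tau)\subseteq B_i\cap V_p$. Both sets have size $b/2$, so this happens if and only if the cell really has value $\tau$. Claims about different columns have disjoint domains, and can be combined into one partial function.

For a literal $\lambda$ and $\tau\in\{0,1\}^\beta$, overwrite the bit of $\tau$ corresponding to the variable of $\lambda$ so that $\lambda$ becomes true. Let $\mathrm{claim}(\lambda,\tau)$ be the claim that the cell containing this variable has the resulting value. Then
$$\lambda\text{ is true}\iff\mathrm{claim}(\lambda,\tau)\text{ is correct for some }\tau.\tag{3}$$

By the *balanced parameters* we mean $\beta=\lceil\frac14\log N\rceil$ and $m=\lceil\sqrt N/\beta\rceil$. They satisfy
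$$a+|V|=(2+o(1))\sqrt N,\qquad 2^\beta=O(N^{1/4}),\qquad \sum_i|F_i|=2^{O(\sqrt N)}.\tag{4}$$

### 5.3 The reductions

*Proof of Theorem 4.* Take a CNF formula of length $L$ with no empty clause. Split the long clauses, and replace the occurrences of each variable by copies linked in a cycle of implications [15]. This gives an equisatisfiable formula with $N=O(L)$ variables, in which each clause has at most three literals and each variable lies in at most three clauses. By repeating literals, we list exactly three in each clause.

Use $\beta=1$ and $m=\lceil\sqrt N\rceil$, so that $a\le m$. Two clauses *conflict* if they contain variables from a common column. Each column meets at most $3a$ clauses, so each clause conflicts with fewer than $9a$ others. Greedy coloring divides the clauses into $9a$ conflict-free *batches*, some possibly empty. A batch contains at most $m$ clauses.

In the audit, Auditor's only move chooses a batch. Prover then has $m$ moves with three choices each. The $j$th of these picks a literal from the $j$th clause of the batch, if there is such a clause. The function $f_\omega$ combines the claims that the picked literals are true, which concern different columns.

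Prover can win after a given selection exactly when the corresponding assignment satisfies every batch. She always wins with foresight, since the clauses of a batch share no variables. By Lemma 4, $W(\mathcal A)$ belongs to $\mathcal F_t$, and Player 1 wins either game if and only if the formula is satisfiable.

By (1), $k=O(\sqrt L)$, and the construction takes time $2^{O(\sqrt L)}$. We may assume that $\varepsilon<1$. An $O^*(2^{k^{2-\varepsilon}})$ algorithm would then decide satisfiability in time $2^{O(L^{1-\varepsilon/2})}$, contradicting SH. ∎

*Proof of Theorem 5.* By Spira's theorem [13], a formula of size $s$ can be converted in polynomial time into an equivalent formula with binary gates and depth $O(\log s)$. Replace any constants by $z\wedge\neg z$ or $z\vee\neg z$, push negations to the leaves, and pad with gates having two identical inputs. We obtain a complete binary tree of depth $d=o(\sqrt N)$ with literals at the leaves. Its levels alternate between $\wedge$ and $\vee$, starting with $\wedge$.

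The first $d$ moves of the audit walk from the root to a leaf $\lambda$. Auditor chooses at the $\wedge$-levels and Prover at the $\vee$-levels. In a final move, Prover chooses $\tau\in\{0,1\}^\beta$, and we set $f_\omega=\mathrm{claim}(\lambda,\tau)$.

By (3) and induction from the leaves, Prover can win after a given selection exactly when the corresponding assignment satisfies the formula. With foresight she can fix the entire walk first and then make its leaf true. Hence $W(\mathcal A)$ belongs to $\mathcal F_t$, and it is dynamically $t$-resilient if and only if the formula is satisfiable. By (1),
$$k=a+|V|+O(d+2^\beta).$$

For part 1, use the balanced parameters. By (4), $k=(2+o(1))\sqrt N$, and the schema is built in time $2^{O(\sqrt N)}$. The assumed algorithm takes time
$$2^{(1/4-\varepsilon)(4+o(1))N+O(\sqrt N)}=2^{(1-4\varepsilon+o(1))N}.$$

For part 2, keep $\beta$ and take $m=\lceil N^{1/3}/\beta\rceil$. Then $k=(1+o(1))N^{2/3}$ and $\log n\le(1+o(1))N^{1/3}$. The construction time and the factor $k^{O(k)}$ are both $2^{o(N)}$, while $n^{(1-\varepsilon)k}\le2^{(1-\varepsilon+o(1))N}$.

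For part 3, use the balanced parameters again. We may assume that there are at least two clauses and that none is empty. Auditor's only move chooses a clause. Prover uses $\lceil\log 2N\rceil$ binary moves to pick a literal $\lambda$ of that clause, and a final move to choose $\tau$. As before, $f_\omega=\mathrm{claim}(\lambda,\tau)$.

Prover always wins with foresight, and she has a winning strategy if and only if the formula is satisfiable. There are $o(N^{t/2})$ clauses, so Auditor's move contributes $o(\sqrt N)$ steps to (1). Thus $k=(2+o(1))\sqrt N$. Lemma 4 now applies to the decremental game, and the calculation for part 1 completes the proof. ∎

*Proof of Theorem 6.* Use $N$ variables and the balanced parameters. Prover names a variable $z$ by $\lceil\log N\rceil$ binary moves. Auditor's only move chooses a sign, giving a literal $\lambda\in\{z,\neg z\}$. Prover then chooses $\tau$, and $f_\omega=\mathrm{claim}(\lambda,\tau)$.

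Auditor wins by choosing the false literal. Prover wins with foresight by selecting the constant assignment that agrees with the sign. By Lemma 4, $W(\mathcal A)\in\mathcal F_t$ and Player 2 wins both games. Moreover, $k=(2+o(1))\sqrt N$.

Consider a strategy for Player 2 with fewer than $2^N$ states. For each assignment of the $N$ variables, let Player 1 select it by orderly play against this strategy. Two assignments, differing in some variable $z$, lead to the same state after the selection steps.

Player 1 continues both plays with identical orderly moves, naming $z$ and completing the roll call. This is possible because these moves involve only the pools of name steps, and the automaton responds identically in the two plays. Both plays therefore reach the same literal $\lambda\in\{z,\neg z\}$. One of the two assignments makes $\lambda$ true, and by (3) Player 1 can finish that play with a valid plan. A winning strategy thus needs at least $2^N=2^{(1/4-o(1))k^2}$ states. ∎

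## 6 Concluding remarks

For UI constraints and a fixed number of absentees, pattern-based methods decide resiliency in time $O^*(2^{O(k\log k)})$ when absences are known in advance. Under SH, a single unannounced absence makes this impossible. For the dynamic game with any fixed $t\ge1$, we have determined the optimal exponent under PCH: it is $(1/4+o(1))k^2$.

Our results for the decremental game are less complete. Under PCH, $1/4$ is the best constant that works for all fixed $t$, but we have not determined the constant for any particular $t\ge1$. When $t$ is unbounded, our bounds leave it between $1/4$ and $1$.

The model of availability in [5] distinguishes absences recorded in calendars from unexpected ones. This suggests an intermediate game, in which each absence must be announced a given number of rounds ahead. Theorems 1 and 3 cover the two extremes, and it would be interesting to know how the complexity varies between them.

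## Appendix A. Proof of Theorem 2

We reduce from Vertex Cover on graphs of maximum degree 3, which is NP-complete [9]. Let $H$ be such a graph, with $\nu\ge2$ vertices.

We first list $O(\log\nu)$ independent sets such that each vertex, and each pair of non-adjacent vertices, is contained in one of them. The existence of such a list is due to Alon [2]; we give an explicit construction. Greedily color $H$ with ten colors so that distinct vertices at distance at most 2 have different colors, and list the color classes. The subgraph induced by any two classes is a matching together with isolated vertices. Give its components distinct labels of $\lceil\log\nu\rceil$ bits.

For each ordered pair $(\gamma,\gamma')$ of different colors and each bit position, list one further set. It consists of the vertices of color $\gamma$ whose label for this pair has bit 0 in that position, and the vertices of color $\gamma'$ whose label has bit 1. This set is independent, because adjacent vertices have equal labels. Non-adjacent vertices of different colors have different labels, so some listed set contains both. The list has $k=10+90\lceil\log\nu\rceil$ entries.

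Take the entries as steps, in any linear order, and the vertices as users. Authorize $u$ for $I$ if and only if $u\notin I$, and impose $\mathsf{atmost}(S,2)$. A set of one or two users can perform all the steps if and only if no listed set contains it. This happens exactly when it consists of the two ends of an edge. Removing a set of users therefore destroys every valid complete plan if and only if that set is a vertex cover. So the schema is statically $t$-resilient if and only if $H$ has no vertex cover of size at most $t$.

Composing with a polynomial-time reduction from CNF satisfiability, we turn a formula of length $L\ge 2$ into a schema of polynomial size with $k\le c_0\log L$, for an absolute constant $c_0$. Put $c=1/(2c_0)$. An $O^*(2^{2^{ck}})$ algorithm would decide satisfiability in time $2^{\sqrt L}L^{O(1)}$, contradicting SH. ∎
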